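\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}

\title{Sharp Rates for the Residual Regret of Thompson Sampling\\ in Discounted Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast Thompson sampling, with a fresh sample in every period, approaches optimal behavior in a discounted Markov decision process with Borel state and action spaces and a finite parameter set. Adelman, Keceli and Olivares Nadal proved that its expected residual regret decays exponentially if the densities are bounded away from zero and every state-control pair distinguishes the true parameter from all others. We remove these two hypotheses in turn. Under an accessibility condition weaker than the first, and with ties broken by a common rule, the expected residual regret in period $n$ is $O(1/n)$. No identifiability is needed, and this order is attained. When relative entropies are also bounded, we give a necessary and sufficient condition for exponential decay, and show that the decay is polynomial whenever the condition fails. With neither hypothesis, the average over any $T$ periods is $O\big(\exp(-2\sqrt{\log(1/\beta)\log T})\big)$, where $\beta$ is the discount factor. A single model with two parameters attains this rate up to a constant factor.
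\end{abstract}

\section{Introduction}

We study a decision-maker (DM) who controls a Markov decision process (MDP) with discount factor $\beta$, without knowing which member $\theta$ of a finite set generates the rewards and transitions. In each period, Thompson sampling (TS) \citep{thompson} draws a parameter from the posterior and applies the control that would be optimal if the draw were correct. We measure its performance by the expected residual regret $\cR(n)$. This is the discounted reward that the DM would gain, on average, if $\theta$ were disclosed in period $n$.

Our starting point is the main result of \citet[Proposition 5.3]{ako}, which states that $\cR(n)$ decays exponentially. It has two hypotheses. The first is \emph{positivity}: all reward and transition densities are bounded away from zero. The second is \emph{informativeness}: the relative entropy between $\theta$ and any other parameter is bounded away from zero over all state-control pairs. The argument goes back to \citet{kim}, who treats finite state and action spaces. For finite spaces, \citet{gk} obtain exponential decay of the sampling error under a weaker requirement. They need one frequently visited state at which the optimal control of every parameter distinguishes every pair of parameters, and they point out that their assumptions are not necessary. In all three papers, the DM learns $\theta$ regardless of which parameters are sampled.

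When learning depends on what is sampled, most guarantees for MDPs concern versions of TS that keep a sample for many periods. The sample is kept for an episode in \citet{osband} and \citet{goo}, for a recurrence cycle in \citet{gm}, and for a geometric time in \citet{xu}. \citet{leike} keep it for an effective horizon and prove convergence in mean, without a rate, in countable classes of general environments. Sampling afresh in every period is known to be slow when information lies at the end of a long chain of controls \citep{tutorial}. For bandits with two actions and two models, \citet{ll} determine how the worst-case cumulative regret depends on the prior.

Two classical obstacles to learning appear in our results. A wrong parameter may be confirmed by the data that its own policy generates \citep{bv,fl}. A wrong parameter may also look correct under the truly optimal policy, which leads to logarithmic lower bounds on cumulative regret \citep{ata,gl}. Conditions excluding both obstacles have recently been used for greedy maximum-likelihood learning \citep{minfo}. We know of no earlier characterization of exponential decay for TS, and of no earlier matching rates for its residual regret.

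\subsection{Contributions}

\paragraph{We characterize when the expected residual regret decays exponentially.}
We replace positivity by a weaker accessibility condition. Call a parameter \emph{self-confirming} if its policy cannot distinguish it from $\theta$, and \emph{harmful} if its policy is suboptimal under $\theta$. The decay is exponential if the policy of every self-confirming parameter distinguishes $\theta$ from every harmful parameter (Theorem~\ref{thm:access}(a)). This contains the exponential decay proved by \citet{ako}. With bounded relative entropies and a common tie-breaking rule, the condition is also necessary: when it fails, $\cR(n)$ is bounded below by a negative power of $n$ (Theorem~\ref{thm:access}(c)).

\paragraph{We prove an $O(1/n)$ bound without informativeness.}
Accessibility and a common tie-breaking rule give $\cR(n)=O(1/n)$, even if $\theta$ cannot be identified (Theorem~\ref{thm:access}(b)). The bound holds in every period, and its order cannot be improved.

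\paragraph{We find the exact worst-case rate when both hypotheses are dropped.}
For arbitrary dynamics, including those with absorbing states, the average of $\cR(n)$ over any $T$ periods is at most a constant times $\exp(-2\sqrt{\log(1/\beta)\log T})$ (Theorem~\ref{thm:general}). One fixed model matches this bound for all $T$, up to a constant factor (Proposition~\ref{prop:lower}). This addresses the question of broader chain structures raised in the conclusion of \citet{ako}.

\subsection{Structure of the paper}
Sections~\ref{sec:model}--\ref{sec:ts} describe the model, the regret criterion and TS. Section~\ref{sec:access} treats accessible models, and Section~\ref{sec:general} treats arbitrary ones. Section~\ref{sec:as} gives the sample-path consequences, and Section~\ref{sec:conclusion} concludes. The appendices discuss the assumptions and give examples.

\section{Model Setup}\label{sec:model}

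The state space $\cX$ and the control space $\cU$ are Borel spaces. The set of controls admissible at $x$ is $\cU(x)$, and the set of admissible pairs $(x,u)$ is measurable. The parameter set $\cP$ has $K$ elements, with $2\le K<\infty$. We write $\theta$ for the true parameter and $\gamma,\xi,\zeta$ for generic ones. Rewards lie in $[0,M]$, the discount factor is $\beta\in(0,1)$, and
\[
D:=\frac{M}{1-\beta},\qquad b:=\log\frac1\beta .
\]

Under parameter $\gamma$, the pair $(x,u)$ produces a reward and a next state with joint law $\rho^\gamma_{x,u}$. This law has a jointly measurable density $p^\gamma(r,y\mid x,u)$ with respect to a product $\lambda\otimes\eta$ of $\sigma$-finite measures. In \citet{ako}, $p^\gamma$ is the product of a reward density and a transition density; we do not need this factorization. Like them, we assume throughout that the problem is solvable when the parameter is known.

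\begin{assumption}\label{as:bellman}
For each $\gamma\in\cP$, a bounded measurable function $\nu^\gamma$ satisfies
\[
\nu^\gamma(x)=\sup_{u\in\cU(x)}\int\big(r+\beta\nu^\gamma(y)\big)\,\rho^\gamma_{x,u}(dr,dy),\qquad x\in\cX,
\]
and a measurable selector $u=\mu^\gamma(x)$ attains the supremum.
\end{assumption}

Thus $\nu^\gamma$ is the optimal value function, $0\le\nu^\gamma\le D$, and the stationary policy $\mu^\gamma$ is optimal under $\gamma$. We compare parameters by the Hellinger distance
\[
\delta_{\xi\gamma}(x,u):=\Big(1-\int\sqrt{p^\xi(\cdot\mid x,u)\,p^\gamma(\cdot\mid x,u)}\;d(\lambda\otimes\eta)\Big)^{1/2}\in[0,1].
\]
The total variation distance between $\rho^\xi_{x,u}$ and $\rho^\gamma_{x,u}$ is at most $\sqrt2\,\delta_{\xi\gamma}(x,u)$.

In period $t$, the DM observes the state $X_t$, draws a parameter $\Theta_t$, applies a control $U_t$ and receives a reward $R_t$. The history is $H_t=(X_0,\Theta_0,U_0,R_0,\dots,X_t)$, and the initial state is fixed. We write $\PP^\gamma$ and $\E^\gamma$ for probability and expectation when the data are generated by $\gamma$ and the DM follows TS, as specified in Section~\ref{sec:ts}.

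\section{Metrics of Regret}\label{sec:regret}

\begin{definition}[\citealp{ako}]
The residual regret and the expected residual regret in period $n$ are
\[
\mathbb{R}(n):=\nu^\theta(X_n)-\E^\theta\Big[\sum_{t\ge n}\beta^{t-n}R_t\,\Big|\,H_n\Big],\qquad \cR(n):=\E^\theta[\mathbb{R}(n)].
\]
\end{definition}

The gap of control $u$ at state $x$, which is the negative of the temporal-difference error, is
\[
\Delta^\gamma(x,u):=\nu^\gamma(x)-\int\big(r+\beta\nu^\gamma(y)\big)\,\rho^\gamma_{x,u}(dr,dy)\in[0,D].
\]
The discounted sum of the terms $\nu^\theta(X_t)-R_t-\beta\nu^\theta(X_{t+1})$ telescopes. Hence $\mathbb{R}(n)\ge0$ and, as in \citet{ako},
\begin{equation}\label{eq:gap}
\cR(n)=\sum_{j\ge0}\beta^j g_{n+j},\qquad\text{where } g_t:=\E^\theta[\Delta^\theta(X_t,U_t)].
\end{equation}

The next lemma is a form of the simulation lemma of \citet{ks}. Define
\[
S_{\xi\gamma}(x):=\E_x^{\mu^\xi,\xi}\Big[\sum_{k\ge0}\beta^k\delta_{\xi\gamma}(X_k,U_k)\Big],
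\]
where the process starts at $x$, follows the policy $\mu^\xi$ and evolves under the parameter $\xi$.

\begin{lemma}[Gaps and distances]\label{lem:sim}
For all $\xi,\gamma\in\cP$ and $x\in\cX$,
\[
\Delta^\xi(x,\mu^\gamma(x))\le\sqrt2\,D\,\big(S_{\xi\gamma}(x)+S_{\gamma\xi}(x)\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $v^{\xi,\gamma}$ be the value function of the policy $\mu^\xi$ under the parameter $\gamma$, and put $\psi=\nu^\xi-v^{\xi,\gamma}$. With $u=\mu^\xi(x)$,
\[
\psi(x)=\beta\int \psi(y)\,d\rho^\xi_{x,u}+\int\big(r+\beta v^{\xi,\gamma}(y)\big)\,d(\rho^\xi_{x,u}-\rho^\gamma_{x,u}).
\]
The last integrand lies in $[0,D]$, so its integral is at most $\sqrt2D\,\delta_{\xi\gamma}(x,u)$. Iterating gives $\nu^\xi-v^{\xi,\gamma}\le\sqrt2D\,S_{\xi\gamma}$, and the same holds with $\xi$ and $\gamma$ exchanged. Since $v^{\gamma,\xi}\le\nu^\xi$,
\[
\Delta^\xi(\cdot,\mu^\gamma(\cdot))\le\nu^\xi-v^{\gamma,\xi}=(\nu^\xi-v^{\xi,\gamma})+(v^{\xi,\gamma}-\nu^\gamma)+(\nu^\gamma-v^{\gamma,\xi}).
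\]
The middle term is nonpositive, and the claim follows.
\end{proof}

\section{Thompson Sampling}\label{sec:ts}

\subsection{Posterior Update and Decision Rule}

The prior $\pi_0$ gives positive mass to every parameter. Given $H_t$, TS draws $\Theta_t$ from $\pi_t$, applies $U_t=\mu^{\Theta_t}(X_t)$, and sets
\begin{equation}\label{eq:bayes}
\pi_{t+1}(\gamma)=\frac{\pi_t(\gamma)\,p^\gamma(R_t,X_{t+1}\mid X_t,U_t)}{\sum_\zeta\pi_t(\zeta)\,p^\zeta(R_t,X_{t+1}\mid X_t,U_t)}.
\end{equation}
On the null event that the denominator vanishes, we set $\pi_{t+1}=\pi_t$. The decision rule gives
\begin{equation}\label{eq:g}
g_t=\sum_{\gamma\ne\theta}\E^\theta\big[\pi_t(\gamma)\,\Delta^\theta(X_t,\mu^\gamma(X_t))\big].
\end{equation}

\subsection{Martingale Properties}

Our bounds are for a fixed $\theta$, but the proofs also use the mixture $\bar\PP:=\sum_\gamma\pi_0(\gamma)\PP^\gamma$ and its expectation $\bar\E$. Put
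\[
Y^{\xi\gamma}_t:=\sqrt{\pi_t(\gamma)/\pi_t(\xi)}.
\]
The following facts are standard. Identity \eqref{eq:swap} is the symmetry between the true and the sampled parameter used by \citet{rvr}. The process $1/\pi_t(\xi)$ is the main tool of \citet{ll}, and square roots of likelihood ratios are a familiar device in Bayesian consistency \citep{walker}.

\begin{lemma}[Posterior identities]\label{lem:basic}
Let $\xi,\gamma\in\cP$.
\begin{enumerate}[label=(\alph*)]
\item The process $\pi_t(\xi)$ is a $\bar\PP$-martingale and is positive $\PP^\xi$-a.s. For every nonnegative function $F$ of $H_t$,
\begin{align}
\pi_0(\xi)\,\E^\xi[F]&=\bar\E[\pi_t(\xi)F],\label{eq:change}\\
\pi_0(\xi)\,\E^\xi[\pi_t(\gamma)F]&=\pi_0(\gamma)\,\E^\gamma[\pi_t(\xi)F].\label{eq:swap}
\end{align}
\item Under $\PP^\xi$, the processes $\pi_t(\gamma)/\pi_t(\xi)$ and $1/\pi_t(\xi)$ are supermartingales, and
\begin{equation}\label{eq:Y}
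\E^\xi[Y^{\xi\gamma}_{t+1}\mid H_t,\Theta_t,U_t]=Y^{\xi\gamma}_t\big(1-\delta_{\xi\gamma}(X_t,U_t)^2\big).
\end{equation}
This remains true if the $\Theta_t$ are chosen by any other nonanticipating rule.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The kernels that generate samples and controls do not depend on the true parameter. Hence the law of $H_t$ under $\PP^\xi$ has density $\prod_{s<t}p^\xi(R_s,X_{s+1}\mid X_s,U_s)$ with respect to a measure common to all $\xi$. Its density with respect to the law under $\bar\PP$ is therefore $\pi_t(\xi)/\pi_0(\xi)$, which gives (a).

In each period, $\pi_t(\gamma)/\pi_t(\xi)$ is multiplied by $p^\gamma/p^\xi$. Given $(H_t,\Theta_t,U_t)$, this factor has mean at most one, and its square root has mean $1-\delta_{\xi\gamma}(X_t,U_t)^2$. Summing the ratios over $\gamma$ gives $1/\pi_t(\xi)$. This proves (b).
\end{proof}

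We also use Ville's inequality: a nonnegative supermartingale $(W_t)$ satisfies $\PP(\sup_tW_t\ge a)\le\E[W_0]/a$ for all $a>0$.

\section{Expected Residual Regret Bounds under Accessibility}\label{sec:access}

In this section we drop informativeness and weaken positivity. Let $\underline p:=\min_\gamma p^\gamma$. The \emph{common process} moves according to the subprobability density $\underline p$ and is killed with the remaining probability. We write $\underline\PP^\mu_x$ for its law from state $x$ under a policy $\mu$.

\begin{assumption}[Accessibility]\label{as:access}
The measure $\eta$ is a probability measure, and there are an integer $m\ge1$ and a constant $\kappa\in(0,1]$ such that
\[
\frac1m\sum_{j=1}^m\underline\PP^\mu_x(X_j\in\mathbf X)\ge\kappa\,\eta(\mathbf X)
\]
for every $x\in\cX$, every Borel set $\mathbf X\subseteq\cX$, and every randomized history-dependent policy $\mu$ that chooses $U_t$ from $\{\mu^\zeta(X_t):\zeta\in\cP\}$.
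\end{assumption}

Some of the statements below also require the selectors to resolve ties in the same way.

\begin{assumption}[Common tie-breaking]\label{as:ties}
If $\Delta^\xi(x,\mu^\gamma(x))=\Delta^\gamma(x,\mu^\xi(x))=0$, then $\mu^\xi(x)=\mu^\gamma(x)$.
\end{assumption}

Positivity implies Assumption~\ref{as:access} with $m=1$. Assumption~\ref{as:ties} does not restrict the model, because the selectors can always be chosen to satisfy it. Appendix~\ref{app:assumptions} verifies both claims.

\begin{definition}
A parameter $\zeta$ \emph{separates} $\xi$ and $\gamma$ if
\[
s_\zeta(\xi,\gamma):=\int\delta_{\xi\gamma}(x,\mu^\zeta(x))\,\eta(dx)>0.
\]
A parameter $\xi$ is \emph{self-confirming} if it does not separate $\theta$ and $\xi$; in particular, $\theta$ is self-confirming. A parameter $\gamma$ is \emph{harmful} if $\int\Delta^\theta(x,\mu^\gamma(x))\,\eta(dx)>0$.
\end{definition}

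The condition that decides the rate is
\begin{equation}\label{eq:S}
\text{every self-confirming parameter separates $\theta$ from every harmful parameter.}\tag{S}
\end{equation}

Throughout this section, $\ell:=m+1$, and $d\in(0,1]$ is the smallest positive number of the form $\kappa^2s_\zeta(\xi,\gamma)^2$. If there is no such number, we set $d=1$. We write $J^{\xi\gamma}_t$ for the $\pi_t$-probability of the set of parameters that separate $\xi$ and $\gamma$.

The first lemma must allow for the dependence between the state and the posterior. A parameter may lose weight on the very paths that lead to the states where its control is informative.

\begin{lemma}[Contraction]\label{lem:contract}
Suppose Assumption~\ref{as:access} holds. For all $\xi,\gamma$ and $t$,
\begin{equation}\label{eq:contract}
\E^\xi[Y^{\xi\gamma}_{t+\ell}\mid H_t]\le Y^{\xi\gamma}_t\,(1-dJ^{\xi\gamma}_t).
\end{equation}
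Moreover, for each harmful $\gamma$ there is $c_\gamma>0$ such that
\begin{equation}\label{eq:regretlower}
\cR(n)\ge c_\gamma\,\E^\theta[\pi_n(\gamma)]\qquad\text{for all }n.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix $H_t$. Under parameter $\zeta$, the next $j$ periods have density
\[
L^\zeta_j=\prod_{s=t}^{t+j-1}p^\zeta(R_s,X_{s+1}\mid X_s,U_s)
\]
with respect to the measure $\Lambda_j$ that generates samples and controls by TS and outcomes by $\lambda\otimes\eta$. Let $\underline L_j$ be the same product with $\underline p$ in place of $p^\zeta$, and let $\bar L_j=\sum_\zeta\pi_t(\zeta)L^\zeta_j$. Then $\int\bar L_j\,d\Lambda_j=1$ and $\underline L_j\le L^\zeta_j$ for every $\zeta$. Also, $\pi_{t+j}(\zeta)=\pi_t(\zeta)L^\zeta_j/\bar L_j$ wherever $\bar L_j>0$.

Let $\varphi\ge0$ be bounded and measurable, and read $0/0$ as $0$. Two applications of the Cauchy--Schwarz inequality, followed by Assumption~\ref{as:access}, give
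\begin{equation}\label{eq:cs}
\sum_{j=1}^m\int\frac{\underline L_j^2}{\bar L_j}\,\varphi(X_{t+j})^2\,d\Lambda_j
\ge\sum_{j=1}^m\Big(\int\underline L_j\,\varphi(X_{t+j})\,d\Lambda_j\Big)^2
\ge\kappa^2\Big(\int\varphi\,d\eta\Big)^2.
\end{equation}
Write $Y=Y^{\xi\gamma}$ and $\varphi_\zeta(x)=\delta_{\xi\gamma}(x,\mu^\zeta(x))$. By \eqref{eq:Y} and \eqref{eq:cs},
\begin{align*}
Y_t-\E^\xi[Y_{t+\ell}\mid H_t]
&=\sum_{j=0}^m\sum_\zeta\E^\xi\big[Y_{t+j}\,\pi_{t+j}(\zeta)\,\varphi_\zeta(X_{t+j})^2\mid H_t\big]\\
&\ge Y_t\sum_\zeta\pi_t(\zeta)\sum_{j=1}^m\int\frac{(L^\xi_jL^\gamma_j)^{1/2}L^\zeta_j}{\bar L_j}\,\varphi_\zeta(X_{t+j})^2\,d\Lambda_j\\
&\ge Y_t\sum_\zeta\pi_t(\zeta)\,\kappa^2s_\zeta(\xi,\gamma)^2\;\ge\; d\,Y_tJ^{\xi\gamma}_t.
\end{align*}
This is \eqref{eq:contract}. Next take $t=n$ and $\varphi(x)=\Delta^\theta(x,\mu^\gamma(x))^{1/2}$. By \eqref{eq:cs},
\begin{align*}
\sum_{j=1}^m\E^\theta[\pi_{n+j}(\gamma)\varphi(X_{n+j})^2\mid H_n]
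&=\pi_n(\gamma)\sum_{j=1}^m\int\frac{L^\theta_jL^\gamma_j}{\bar L_j}\,\varphi(X_{n+j})^2\,d\Lambda_j\\
&\ge\pi_n(\gamma)\,\kappa^2\Big(\int\varphi\,d\eta\Big)^2.
\end{align*}
Together with \eqref{eq:gap} and \eqref{eq:g}, this proves \eqref{eq:regretlower} with $c_\gamma=\beta^m\kappa^2(\int\varphi\,d\eta)^2$.
\end{proof}

Write $\xi\sim\gamma$ if neither $\xi$ nor $\gamma$ separates $\xi$ and $\gamma$. The posterior need not concentrate on the true parameter, but it concentrates on the parameters related to it in this way.

\begin{lemma}[Learning without identifiability]\label{lem:class}
Suppose Assumption~\ref{as:access} holds.
\begin{enumerate}[label=(\alph*)]
\item If $\xi\not\sim\gamma$, then $\E^\xi[Y^{\xi\gamma}_t]\to0$.
\item If Assumption~\ref{as:ties} also holds, then $\xi\sim\gamma$ implies $\mu^\xi=\mu^\gamma$ $\eta$-a.e., and
\[
\PP^\xi(\Theta_t\not\sim\xi)\le\frac{\ell K^2}{d\,\pi_0(\xi)\,t}\qquad\text{for all }\xi\in\cP,\ t\ge1.
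\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
(a) Let $Z_t=\sqrt{\pi_t(\xi)\pi_t(\gamma)}$ and $z_k=\bar\E[Z_{k\ell}]\le1/2$. One of the two parameters separates the pair, so $J^{\xi\gamma}_t\ge\min\{\pi_t(\xi),\pi_t(\gamma)\}\ge Z_t^2$. Take expectations in \eqref{eq:contract}, and apply \eqref{eq:change} and Jensen's inequality:
\begin{equation}\label{eq:z}
z_{k+1}\le z_k-d\,\bar\E[Z_{k\ell}^3]\le z_k-d\,z_k^3.
\end{equation}
If $z_{k+1}>0$, then $z_{k+1}^{-2}\ge z_k^{-2}(1-dz_k^2)^{-2}\ge z_k^{-2}+2d$. Hence $z_k\le(2dk)^{-1/2}$ for $k\ge1$. This proves (a), because $\E^\xi[Y^{\xi\gamma}_t]=\bar\E[Z_t]/\pi_0(\xi)$ is nonincreasing in $t$.

(b) Suppose $\xi\sim\gamma$. The law of the state after one or more transitions is absolutely continuous with respect to $\eta$, so $S_{\xi\gamma}=S_{\gamma\xi}=0$ $\eta$-a.e. Lemma~\ref{lem:sim} and Assumption~\ref{as:ties} then give $\mu^\xi=\mu^\gamma$ $\eta$-a.e. Consequently, $\xi\sim\gamma$ holds exactly when
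\[
\mu^\xi(x)=\mu^\gamma(x)\quad\text{and}\quad\rho^\xi_{x,\mu^\xi(x)}=\rho^\gamma_{x,\mu^\gamma(x)}\qquad\text{for $\eta$-a.e. }x.
\]
In particular, $\sim$ is an equivalence relation.

For an inequivalent pair, summing the first inequality in \eqref{eq:z} gives $\sum_{j\ge k}\bar\E[Z_{j\ell}^3]\le z_k/d$. By Jensen's inequality,
\begin{equation}\label{eq:window}
\frac1k\sum_{j=k}^{2k-1}\bar\E[Z_{j\ell}^2]\le\Big(\frac{z_k}{dk}\Big)^{2/3}\le\frac1{dk}.
\end{equation}
To pass from this average to a single period, let $\mathcal C$ be the class of $\xi$ and put $G_t=\pi_t(\mathcal C)(1-\pi_t(\mathcal C))$. This is a concave function of a $\bar\PP$-martingale, so $\bar\E[G_t]$ is nonincreasing. It is also the sum of $Z_t^2$ over at most $K^2/4$ inequivalent pairs. For $t\ge2\ell$, apply \eqref{eq:window} with $k=\lfloor t/(2\ell)\rfloor\ge t/(4\ell)$ to obtain
\[
\bar\E[G_t]\le\frac{K^2}{4dk}\le\frac{\ell K^2}{dt}.
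\]
For $1\le t<2\ell$, the last expression exceeds one, so it again bounds $\bar\E[G_t]$. Finally, \eqref{eq:change} gives
\[
\pi_0(\xi)\,\PP^\xi(\Theta_t\notin\mathcal C)=\bar\E[\pi_t(\xi)(1-\pi_t(\mathcal C))]\le\bar\E[G_t].\qedhere
\]
\end{proof}

These lemmas lead to our first main result.

\begin{theorem}[Exponential or polynomial decay]\label{thm:access}
Suppose Assumption~\ref{as:access} holds.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:S} holds, then for all $n\ge1$,
\[
\cR(n)\le\frac{4K^2M}{(1-\beta)^2\sqrt{\pi_0(\theta)}}\,\exp\Big(-\frac{d\,n}{\ell K^2}\Big).
\]
\item If Assumption~\ref{as:ties} holds, then for all $n\ge1$, whether or not \eqref{eq:S} holds,
\[
\cR(n)\le\frac{\ell K^2M}{d\,(1-\beta)^2\,\pi_0(\theta)}\cdot\frac1n.
\]
\item Suppose Assumption~\ref{as:ties} holds and all relative entropies $\mathrm{KL}(\rho^\xi_{x,u}\,\|\,\rho^\gamma_{x,u})$ are at most some $B<\infty$. If \eqref{eq:S} fails, there are $c,C>0$ such that $\cR(n)\ge c\,n^{-C}$ for all $n\ge1$. Thus $\cR(n)$ decays exponentially if and only if \eqref{eq:S} holds.
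\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:access}]
For $t\ge1$, the law of $X_t$ is absolutely continuous with respect to $\eta$. Only harmful parameters then contribute to \eqref{eq:g}, so
\begin{equation}\label{eq:harm}
g_t\le D\,\PP^\theta(\Theta_t\text{ is harmful}),\qquad t\ge1.
\end{equation}

(a) For each $\xi\in\cP$, put
\[
A^\xi_k=d\sum_{j<k}J^{\theta\xi}_{j\ell},\qquad W^\xi_k=Y^{\theta\xi}_{k\ell}\exp(A^\xi_k).
\]
By \eqref{eq:contract}, $W^\xi$ is a nonnegative $\PP^\theta$-supermartingale, and $W^\xi_0\le\pi_0(\theta)^{-1/2}$. Define the \emph{leader} at stage $j$ to be the maximizer of $\pi_{j\ell}$, with ties resolved by a fixed order. Its weight is at least $1/K$.

Fix a harmful $\gamma$ and $k\ge1$. On each sample path, some $\xi$ leads at $k/K$ or more of the stages $0,\dots,k-1$. There are two cases.
\begin{itemize}
\item If $\xi$ is self-confirming, it separates $\theta$ and $\gamma$ by \eqref{eq:S}. Then $A^\gamma_k\ge dk/K^2$, so $Y^{\theta\gamma}_{k\ell}\le W^\gamma_k\,e^{-dk/K^2}$.
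\item Otherwise, $\xi\ne\theta$ and $\xi$ separates $\theta$ and $\xi$. At the last stage $j<k$ at which $\xi$ leads, we have $Y^{\theta\xi}_{j\ell}\ge1$ and $A^\xi_j\ge(d/K)(k/K-1)$. Hence $\sup_iW^\xi_i\ge e^{dk/K^2-1}$.
\end{itemize}
We bound the probability of the second case by Ville's inequality and a union bound over $\xi\ne\theta$. This gives
\[
\E^\theta\big[\min\{1,Y^{\theta\gamma}_{k\ell}\}\big]\le\frac{1+e(K-1)}{\sqrt{\pi_0(\theta)}}\,e^{-dk/K^2}\le\frac{eK}{\sqrt{\pi_0(\theta)}}\,e^{-dk/K^2},
\]
which also holds for $k=0$. The process $\min\{1,Y^{\theta\gamma}_t\}$ is a supermartingale and dominates $\pi_t(\gamma)$. Taking $k=\lfloor t/\ell\rfloor$ and using $e^{1+d/K^2}\le e^{5/4}<4$, we obtain
\begin{equation}\label{eq:exp}
\E^\theta[\pi_t(\gamma)]\le\frac{4K}{\sqrt{\pi_0(\theta)}}\,e^{-dt/(\ell K^2)}.
\end{equation}
Now sum over harmful $\gamma$ and apply \eqref{eq:harm} and \eqref{eq:gap}.

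(b) By Lemma~\ref{lem:class}(b), no parameter equivalent to $\theta$ is harmful. Insert the bound of that lemma, with $\xi=\theta$, into \eqref{eq:harm} and \eqref{eq:gap}.

(c) Choose a self-confirming $\xi$ and a harmful $\gamma$ such that $\xi$ does not separate $\theta$ and $\gamma$. Then $\xi$, $\theta$ and $\gamma$ give the same outcome law at $(x,\mu^\xi(x))$ for $\eta$-a.e.\ $x$. We show that, when the data come from $\xi$, TS collects little evidence against either $\theta$ or $\gamma$.

Let $\zeta\in\{\theta,\gamma\}$. For $t\ge1$, on the event $\{\Theta_t\sim\xi\}$, we have $U_t=\mu^\xi(X_t)$ and $\rho^\xi_{X_t,U_t}=\rho^\zeta_{X_t,U_t}$, $\PP^\xi$-a.s. By \eqref{eq:bayes},
\begin{align*}
\E^\xi\Big[\log\frac{\pi_n(\xi)}{\pi_n(\zeta)}\Big]
&=\log\frac{\pi_0(\xi)}{\pi_0(\zeta)}+\sum_{t<n}\E^\xi\big[\mathrm{KL}(\rho^\xi_{X_t,U_t}\,\|\,\rho^\zeta_{X_t,U_t})\big]\\
&\le\log\frac{\pi_0(\xi)}{\pi_0(\zeta)}+B+B\sum_{t=1}^{n-1}\PP^\xi(\Theta_t\not\sim\xi).
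\end{align*}
Lemma~\ref{lem:basic}(b) and Jensen's inequality give $\E^\xi[\log(1/\pi_n(\xi))]\le\log(1/\pi_0(\xi))$. Adding the two bounds and using Lemma~\ref{lem:class}(b), we find a constant $C'$ such that
\[
\E^\xi[\log(1/\pi_n(\zeta))]\le C'(1+\log n),\qquad\zeta\in\{\theta,\gamma\},\ n\ge1.
\]
By \eqref{eq:change}, the inequality $\bar\PP\ge\pi_0(\xi)\PP^\xi$, and Jensen's inequality,
\[
\pi_0(\theta)\,\E^\theta[\pi_n(\gamma)]=\bar\E[\pi_n(\theta)\pi_n(\gamma)]\ge\pi_0(\xi)\,\E^\xi[\pi_n(\theta)\pi_n(\gamma)]\ge\pi_0(\xi)\,(en)^{-2C'}.
\]
The claim follows from \eqref{eq:regretlower}.
\end{proof}

Under the informativeness hypothesis of \citet{ako}, every parameter separates $\theta$ from every $\gamma\ne\theta$. Condition \eqref{eq:S} then holds, and part (a) recovers their exponential decay. Appendix~\ref{app:examples} shows that \eqref{eq:S} is strictly weaker, that the order $1/n$ in (b) is attained, and that the entropy bound in (c) cannot simply be omitted.

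\begin{remark}
Suppose the optimal control under $\theta$ is unique at $\eta$-a.e.\ state. Every parameter that is not harmful then uses $\mu^\theta$ a.e. In this case, \eqref{eq:S} says that each harmful $\gamma$ is separated from $\theta$ by \emph{both} $\theta$ and $\gamma$. By Lemma~\ref{lem:sim}, at least one of the two always separates the pair.
\end{remark}

\begin{remark}
The proofs of \eqref{eq:contract} and \eqref{eq:exp} are unchanged if another probability measure replaces $\eta$ in Assumption~\ref{as:access} and in the definition of $s_\zeta$. Then \eqref{eq:exp} holds for each $\gamma$ that every self-confirming parameter separates from $\theta$. A point mass corresponds to the single informative state of \citet{gk}.
\end{remark}

\section{Expected Residual Regret Bounds for Arbitrary Dynamics}\label{sec:general}

In this section only Assumption~\ref{as:bellman} is in force. The DM may now have to draw the same parameter many times in a row to reach an informative state. If that parameter has weight $w$ and $k$ draws are needed, learning takes about $T=w^{-k}$ periods, and the loss per period is about $w\beta^k$. Maximizing $T^{-1/k}\beta^k$ over $k$ suggests the rate
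\[
\varepsilon_T:=\exp\big(-2\sqrt{b\log T}\big).
\]
A proof must allow the posterior to move during the $k$ draws. We first show that the total information collected against a parameter is bounded, even when it is weighted by the posterior of $k$ periods earlier.

\begin{lemma}[Delayed information]\label{lem:budget}
For all $\xi,\gamma\in\cP$ and $k\ge0$,
\[
\pi_0(\xi)\sum_{t\ge0}\E^\xi\big[\pi_t(\gamma)\,\delta_{\xi\gamma}(X_{t+k},U_{t+k})^2\big]\le2(k+3).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Write $\delta_t=\delta_{\xi\gamma}(X_t,U_t)$, $A_t=\sum_{s<t}\delta_s^2$ and $Y=Y^{\xi\gamma}$. By \eqref{eq:Y}, $Y_te^{A_t}$ is a nonnegative $\PP^\xi$-supermartingale. Let $W$ be its supremum. Ville's inequality gives
\[
\E^\xi[\sqrt W]\le\int_0^\infty\min\{1,Y_0/s^2\}\,ds=2\sqrt{Y_0}\le2/\pi_0(\xi).
\]
Also, $\pi_t(\gamma)\le\pi_t(\gamma)^{1/4}\le\sqrt{Y_t}\le\sqrt W\,e^{-A_t/2}$. Since $\delta_s\le1$, every $a\in[A_{t+k},A_{t+k+1}]$ satisfies $A_t\ge(a-k-1)^+$. These intervals have lengths $\delta_{t+k}^2$ and disjoint interiors. Therefore
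\[
\sum_{t\ge0}\pi_t(\gamma)\,\delta_{t+k}^2\le\sqrt W\int_0^\infty e^{-(a-k-1)^+/2}\,da=(k+3)\sqrt W.
\]
Taking expectations completes the proof.
\end{proof}

The next lemma will be applied to reciprocal posterior weights. It is the source of the constant $2$ in $\varepsilon_T$.

\begin{lemma}[Discounted products]\label{lem:product}
Let $V_0,V_1,\ldots\ge1$ be random variables, each with mean at most $v$. For every $\alpha\ge1/b$,
\[
\sum_{k\ge0}\beta^k\,\PP(V_0\cdots V_k>e^\alpha)\le\frac{e\,v}{\beta(1-\beta)}\,e^{-2\sqrt{b\alpha}}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\sigma=\inf\{n\ge1:V_0\cdots V_{n-1}>e^\alpha\}$. With $\beta^\infty=0$, the left side equals $\E[\beta^\sigma]/(\beta(1-\beta))$. On $\{\sigma=n\}$, the arithmetic-geometric mean inequality gives $\frac1n\sum_{j<n}V_j\ge e^{\alpha/n}$. Hence
\[
\beta^n\le\frac1n\,e^{-bn-\alpha/n}\sum_{j<n}V_j .
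\]
Put $z=\sqrt{b\alpha}\ge1$, $n_0=\sqrt{\alpha/b}$ and $s=n/n_0$. Then
\[
bn+\alpha/n=z(s+1/s)\ge2z+s+1/s-2.
\]
Using $s^{-1}e^{-1/s}\le e^{-1}$, we obtain $\frac1ne^{-bn-\alpha/n}\le n_0^{-1}e^{1-2z}e^{-n/n_0}$. Thus, on every sample path,
\[
\beta^\sigma\le\frac{e^{1-2z}}{n_0}\sum_{j\ge0}e^{-(j+1)/n_0}\,V_j.
\]
Since $\sum_{j\ge0}e^{-(j+1)/n_0}\le n_0$, we conclude that $\E[\beta^\sigma]\le v\,e^{1-2z}$.
\end{proof}

We can now prove our second main result.

\begin{theorem}[Rate without positivity or informativeness]\label{thm:general}
There is a constant $C_\beta$, depending only on $\beta$, such that for every set $\cT$ of $T\ge1$ periods,
\[
\frac1T\sum_{n\in\cT}\cR(n)\le\frac{C_\beta\,M\,(K-1)}{\pi_0(\theta)}\,\exp\Big(-2\sqrt{\log(1/\beta)\,\log T}\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For distinct $\xi,\gamma\in\cP$, define
\[
I_{\xi\gamma}:=\frac{\pi_0(\xi)}{T}\sum_{t\in\cT}\E^\xi[\pi_t(\gamma)\,S_{\xi\gamma}(X_t)].
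\]
Insert Lemma~\ref{lem:sim} into \eqref{eq:g}, and apply \eqref{eq:swap} to the term containing $S_{\gamma\theta}$. This gives
\begin{equation}\label{eq:pairs}
\frac1T\sum_{t\in\cT}g_t\le\frac{\sqrt2\,D}{\pi_0(\theta)}\sum_{\gamma\ne\theta}(I_{\theta\gamma}+I_{\gamma\theta}).
\end{equation}
We show that $I_{\xi\gamma}\le C'_\beta\,\varepsilon_T$ for a constant $C'_\beta$ that depends only on $\beta$.

Fix $\xi,\gamma$ and $\alpha\ge1/b$, and write $\delta_t=\delta_{\xi\gamma}(X_t,U_t)$. Given $H_t$ with $\pi_t(\xi)>0$, let $\Q$ be the law of the future when the data come from $\xi$ and we force $\Theta_s=\xi$ for all $s\ge t$. The posterior is still updated by \eqref{eq:bayes}. Then
\[
S_{\xi\gamma}(X_t)=\sum_{k\ge0}\beta^k\,\E_\Q[\delta_{t+k}].
\]
Let $\Pi_k=\prod_{j=0}^k\pi_{t+j}(\xi)$. Under TS, drawing $\xi$ in period $s$ has conditional probability $\pi_s(\xi)$, and all other kernels agree with those of $\Q$. Therefore
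\[
\E_\Q[\Pi_k\,\delta_{t+k}^2]=\E^\xi\big[\delta_{t+k}^2\,\mathbf 1\{\Theta_t=\dots=\Theta_{t+k}=\xi\}\mid H_t\big]\le\E^\xi[\delta_{t+k}^2\mid H_t].
\]
On $\{\Pi_k\ge e^{-\alpha}\}$ we have $\delta_{t+k}\le e^{\alpha/2}\sqrt{\Pi_k}\,\delta_{t+k}$, and elsewhere we use $\delta_{t+k}\le1$. By the Cauchy--Schwarz inequality,
\[
\E_\Q[\delta_{t+k}]\le e^{\alpha/2}\,\E^\xi[\delta_{t+k}^2\mid H_t]^{1/2}+\Q(\Pi_k<e^{-\alpha}).
\]
By Lemma~\ref{lem:basic}(b), the variables $V_j=1/\pi_{t+j}(\xi)$ have $\Q$-mean at most $1/\pi_t(\xi)$. Lemma~\ref{lem:product} thus yields
\[
S_{\xi\gamma}(X_t)\le e^{\alpha/2}\sum_{k\ge0}\beta^k\,\E^\xi[\delta_{t+k}^2\mid H_t]^{1/2}+\frac{e^{1-2\sqrt{b\alpha}}}{\beta(1-\beta)\,\pi_t(\xi)}.
\]

We substitute this bound into $I_{\xi\gamma}$. The weights $\pi_0(\xi)\pi_t(\gamma)/T$, summed over $t\in\cT$ and integrated against $\PP^\xi$, have total mass at most one. For the first term we can therefore apply the Cauchy--Schwarz inequality and then Lemma~\ref{lem:budget}. For the second term we use $\pi_0(\xi)\E^\xi[\pi_t(\gamma)/\pi_t(\xi)]\le1$. The result is
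\begin{equation}\label{eq:I}
I_{\xi\gamma}\le\sqrt{\frac{e^\alpha}{T}}\;\sum_{k\ge0}\beta^k\sqrt{2(k+3)}+\frac{e^{1-2\sqrt{b\alpha}}}{\beta(1-\beta)}.
\end{equation}

Suppose first that $\sqrt{b\log T}\ge4b+1$, and take $\alpha=\log T-4\sqrt{b\log T}$. Then $\sqrt{e^\alpha/T}=\varepsilon_T$. Also $\alpha\ge(\sqrt{\log T}-4\sqrt b)^2$, so $\sqrt{b\alpha}\ge\sqrt{b\log T}-4b\ge1$. Thus $\alpha\ge1/b$ and $e^{-2\sqrt{b\alpha}}\le\beta^{-8}\varepsilon_T$, and \eqref{eq:I} gives the required bound. If instead $\sqrt{b\log T}<4b+1$, then $\varepsilon_T\ge e^{-2}\beta^8$, and the trivial bound $I_{\xi\gamma}\le1/(1-\beta)$ suffices.

The resulting bound on \eqref{eq:pairs} holds for every set of $T$ periods. Apply it to each translate $\cT+j$, multiply by $\beta^j$, and sum over $j\ge0$. By \eqref{eq:gap}, the theorem follows with $C_\beta=2\sqrt2\,C'_\beta/(1-\beta)^2$.
\end{proof}

Since $\cT$ is arbitrary, the theorem also limits the number of bad periods. With $C=C_\beta M(K-1)/\pi_0(\theta)$ and $0<\epsilon<C$, at most $\exp\big(\log^2(C/\epsilon)/(4b)\big)$ periods have $\cR(n)>\epsilon$. No bound that is uniform over models can say when these periods occur, because a model may reveal nothing before period $n$ and then reward a correct guess of the parameter.

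The next result shows that the rate is exact. It starts from the chain example against per-period sampling \citep{tutorial}. We let the chain lengthen over time and add a signal that lowers the posterior at a matching pace.

\begin{proposition}[Matching lower bound]\label{prop:lower}
For every $\beta\in(0,1)$, there are a prior and a model with two parameters, two controls, countably many states and $M=3$, such that
\[
\cR(n)\ge\frac{\beta^2(1-\beta)}{8}\,\exp\Big(-2\sqrt{\log(1/\beta)\,\log(n+2)}\Big)\qquad\text{for all }n\ge0.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put
\[
k_t=\Big\lceil\sqrt{\log(t+2)/b}\,\Big\rceil,\qquad w_t=\tfrac13\beta^{k_t},\qquad c_t=(1-\beta)\beta^{k_t}.
\]
Let $\cP=\{\theta,\gamma\}$, with prior odds $\pi_0(\gamma)/\pi_0(\theta)=w_0$. The states are the pairs $(t,j)$ with $t\ge0$ and $0\le j\le k_t$, and the initial state is $(0,k_0)$. At a state $(t,j)$ with $j\ge1$, the controls act as follows.
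\begin{itemize}
\item \emph{Wait} pays $1$ with probability $c_t$ and $0$ otherwise. It leads to $(t+1,k_{t+1})$.
\item \emph{Advance} leads to $(t+1,j-1)$. It pays $1$ if $j=1$ and the parameter is $\gamma$, and $0$ otherwise.
\end{itemize}
At $(t,0)$, both controls pay $0$ and lead to $(t+1,0)$. Under $\gamma$ only, an independent bonus of $2$ is added to the period-$t$ reward with probability $1-w_{t+1}/w_t$. The bonus depends on neither $j$ nor the control, so it does not affect which controls are optimal.

Under $\theta$, waiting forever earns the largest possible expected reward in every period. At $(t,j)$ with $j\ge1$, waiting is therefore optimal, and advancing has gap at least $c_t$.

Under $\gamma$, the optimal value net of bonuses is $\beta^{j-1}$ for $j\ge1$ and $0$ for $j=0$. Indeed, this function solves the Bellman equation: advancing attains it, whereas waiting yields
\[
c_t+\beta^{k_{t+1}}\le(2-\beta)\beta^{k_t}<\beta^{k_t-1}\le\beta^{j-1}.
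\]
So, as long as $j\ge1$, TS advances exactly when it draws $\gamma$.

Under $\PP^\theta$ no bonus is observed. Until $j$ reaches $0$, the odds of $\gamma$ in period $t$ therefore equal $w_t$. The DM then advances with probability $w_t/(1+w_t)\in[\frac34w_t,w_t]$. Reaching $j=0$ requires, for some $s$, a run of $k_s$ advances starting from $(s,k_s)$. The sequence $w_t$ is nonincreasing, and at most $e^{bk^2}$ periods $s$ have $k_s=k$. Hence
\[
\PP^\theta(j\text{ ever reaches }0)\le\sum_{s\ge0}w_s^{k_s}=\sum_{s\ge0}3^{-k_s}e^{-bk_s^2}\le\sum_{k\ge1}3^{-k}=\frac12.
\]
It follows that
\[
\cR(n)\ge g_n\ge\tfrac12\cdot\tfrac34\,w_n\,c_n=\tfrac18(1-\beta)\beta^{2k_n}.
\]
The inequality $k_n\le1+\sqrt{\log(n+2)/b}$ completes the proof.
\end{proof}

\section{Almost Sure Learning}\label{sec:as}

To obtain sample-path statements, \citet[Assumptions 3 and 4]{ako} assume that the posterior and the residual regret have almost sure limits. The bounds of Section~\ref{sec:access} make both assumptions unnecessary.

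\begin{corollary}\label{cor:as}
Suppose Assumption~\ref{as:access} holds.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\not\sim\theta$ for all $\gamma\ne\theta$, then $\pi_t(\theta)\to1$, $\PP^\theta$-a.s.
\item If \eqref{eq:S} holds and $c<d/(\ell K^2)$, then $e^{cn}\,\mathbb{R}(n)\to0$, $\PP^\theta$-a.s.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
(a) For $\gamma\ne\theta$, the nonnegative supermartingale $Y^{\theta\gamma}_t$ converges a.s. Its limit is zero by Lemma~\ref{lem:class}(a) and Fatou's lemma, and $\pi_t(\gamma)\le Y^{\theta\gamma}_t$.

(b) By Theorem~\ref{thm:access}(a), the nonnegative series $\sum_ne^{cn}\mathbb{R}(n)$ has finite mean. Its terms therefore tend to zero a.s.
\end{proof}

\section{Concluding Remarks and Discussion}\label{sec:conclusion}

Our results show what each hypothesis of \citet{ako} contributes. For exponential decay, informativeness can be weakened to \eqref{eq:S}, and under the hypotheses of Theorem~\ref{thm:access}(c) it can be weakened no further. Without informativeness, the slowest possible order is $1/n$. Without accessibility as well, the worst-case average over $T$ periods has order $\exp(-2\sqrt{\log(1/\beta)\log T})$, which is slower than every negative power of $T$.

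Several questions remain. We have not identified the best exponent for a given model in either case of Theorem~\ref{thm:access}, nor optimized the dependence on $K$ and the prior. We also do not know whether Theorem~\ref{thm:access}(b) holds when different parameters break ties differently.

\appendix
\section*{Appendices}

\section{Analysis of Assumptions~\ref{as:access} and \ref{as:ties}}\label{app:assumptions}

\paragraph{Positive densities.}
If all reward and transition densities are bounded away from zero, then the reference measures are finite and can be normalized to probability measures. Since $\cP$ is finite, $\underline p$ is bounded below by some $\kappa>0$. Assumption~\ref{as:access} then holds with $m=1$.

\paragraph{Finite irreducible models.}
Let $\cX$ and $\cU$ be finite. Suppose that, for each $(x,u)$, the laws $\rho^\gamma_{x,u}$ are mutually absolutely continuous. Suppose also that every deterministic stationary policy induces an irreducible chain, possibly periodic. The common process then has the same possible transitions as the original one. Let $\epsilon$ be its smallest positive transition probability, and let $m=|\cX|$.

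Fix $y\in\cX$ and put $\mathbf X_0=\{y\}$. Form $\mathbf X_{i+1}$ by adding to $\mathbf X_i$ the states from which every control reaches $\mathbf X_i$ in one step with positive probability. If $\mathbf X_{i+1}=\mathbf X_i\ne\cX$, some stationary policy never leaves $\cX\setminus\mathbf X_i$, contrary to irreducibility. Hence $\mathbf X_{m-1}=\cX$. Under any policy, the common process therefore visits $y$ in one of the periods $1,\dots,m$ with probability at least $\epsilon^m$. So Assumption~\ref{as:access} holds with $\eta$ uniform and $\kappa=\epsilon^m$.

\paragraph{Tie-breaking.}
Start from arbitrary optimal selectors and order $\cP$. Replace $\mu^\gamma(x)$ by $\mu^\zeta(x)$, where $\zeta$ is the first parameter with $\Delta^\gamma(x,\mu^\zeta(x))=0$. The new selectors are measurable and optimal. If each of two new controls is optimal under both parameters, then neither of the two chosen indices can precede the other. The controls thus coincide, which is Assumption~\ref{as:ties}.

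\section{Examples}\label{app:examples}

Each example has one state, Bernoulli rewards and a uniform prior. A parameter is written as the vector of mean rewards of the controls. Assumptions~\ref{as:access} and \ref{as:ties} hold in all three.

\begin{example}[Exponential decay with no fully informative control]
Let $\theta=(0.5,0.25,0.25)$, $\gamma_1=(0.6,0.75,0.25)$ and $\gamma_2=(0.6,0.25,0.75)$. Each control fails to distinguish some pair of parameters, and controls 2 and 3 each fail for a pair containing $\theta$. The hypotheses of \citet{kim}, \citet{gk} and \citet{ako} therefore all fail. However, $\theta$ is the only self-confirming parameter, and it separates itself from $\gamma_1$ and $\gamma_2$. So \eqref{eq:S} holds and the decay is exponential.
\end{example}

\begin{example}[The order $1/n$ is attained]
Let $\theta=(\frac12,\frac14)$ and $\gamma=(\frac12,\frac34)$. Instances of this form, and the recursion below, appear in \citet{ll}. Put $O_t=\pi_t(\theta)/\pi_t(\gamma)$. Control 1 leaves $O_t$ unchanged. Control 2 is used with probability $1/(1+O_t)$, and it multiplies $O_t$ by a factor with $\PP^\theta$-mean $\frac14\cdot\frac13+\frac34\cdot3=\frac73$. Hence $\E^\theta[O_t]\le1+4t/3$. By Jensen's inequality,
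\[
\cR(n)\ge g_n=\frac14\,\E^\theta\Big[\frac1{1+O_n}\Big]\ge\frac3{16n+24}.
\]
\end{example}

\begin{example}[Infinite relative entropy]
Let $\theta=(\frac12,\frac14)$ and $\gamma=(\frac12,1)$, so that \eqref{eq:S} fails. The weight of $\gamma$ is at least $1/2$ until control 2 returns a zero reward, and it is zero afterwards. In each period until then, a zero reward from control 2 has conditional probability at least $3/8$. So $\cR(n)$ decays exponentially, and Theorem~\ref{thm:access}(c) would be false without its entropy hypothesis.
\end{example}

\end{document}
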